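# Polynomial-Time Motion Planning among Random Balls in High Dimensions by Learning from Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a planner that remembers its collisions can run in time polynomial in the dimension, in an environment whose free space is exponentially small. The obstacles are balls of radius $\sqrt d$ in $\mathbb R^d$, centered on a Poisson process, that cover each point $\alpha d$ times on average. The planner sees them only through local path queries, which report the first contact point and its normal. Let $\alpha\le3$, and let the start and goal be prescribed points, conditioned to be free, at distance $1\le L\le\exp(d^{1/4})$. With probability tending to one as $d\to\infty$, our planner finds a free path of length $O(L)$ in time polynomial in $d$ and $L$. It collides with $(Ld)^{1+o(1)}$ obstacles, and for $L\ge10$ every planner that validates its path must collide with $\Omega(Ld)$. The construction also shows that the void percolation threshold is at least $3d$ for large $d$. The best published bounds were $d/2$ and $5d$.

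## 1 Introduction

Sample-based planners such as PRM [11] and RRT [12] are meant for configuration spaces of high dimension. Their guarantees, however, depend on volume ratios [9], and these can be exponentially small in the dimension. Nearly every collision query then fails.

Pan, Chitta and Manocha [18] proposed to store failed queries and to learn the obstacle region from them. They motivate their estimator with a Poisson model of that region. They report speedups of up to about a factor of two, but no gain in success rate on narrow passages. This leaves a basic question open: can learning from collisions remove the exponential dependence on the dimension, and how many instances does it take?

**Main Results:** We answer this question for a Poisson field of equal balls, with a collision checker that reports contact points and normals. The mean coverage is $\alpha d$, so a fraction $e^{-\alpha d}$ of the space is free. Lengths are scaled so that the balls have radius $\sqrt d$, and $L\ge1$ is the distance from start to goal. The following hold with high probability as $d\to\infty$.

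- For $\alpha\le3$ and $L\le\exp(d^{1/4})$, a polynomial-time planner finds a free path of length $O(L)$ after $(Ld)^{1+o(1)}$ collisions (Theorem 1).
- For every fixed $\alpha$, with unlimited computation, the same number of collisions suffices for optimal planning among paths with polynomially many short edges in a tube of constant radius around the straight segment (Theorem 2).
- For $L\ge10$, validating a path requires $\Omega(Ld)$ collisions. Planners that use only yes/no answers and keep a fixed resolution need $e^{\Omega(d)}$ queries (Theorem 3).

The planner starts from a colliding path and deforms all of it at once, moving each point so that its nearest stored obstacles are disturbed least. Intermediate paths need not be free, and this is what lets the method reach $\alpha=3$ (Remark 1). The same deformation proves that the free space percolates at mean coverage $3d$ (Theorem 4). The results are asymptotic, their constants are very large, and we report no experiments.

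Section 2 reviews earlier work. Section 3 defines the model and analyzes the learning loop. Section 4 develops the deformation, and Section 5 assembles the planner. Section 6 proves the lower bounds and the percolation result.

## 2 Related Work

### 2.1 Collision Results in Motion Planning

Lazy PRM [4] alternates between proposing a path and checking it. Pan et al. [18] use nearest-neighbor queries on earlier results to filter and order the checks, and Bialkowski et al. [2] reuse distance computations as safety certificates. Elastic bands [20] improve a path by deforming it. Our outer loop is the lazy one. What we add is a deformation that provably succeeds and a nearly tight bound on the number of iterations.

### 2.2 Random Obstacles in High Dimensions

Karaman and Frazzoli [10] relate planning in a planar Poisson forest to percolation. Penrose [19] shows that the vacant set of Poisson balls percolates at low intensity in every dimension $d\ge2$. Physicists call this model the random Lorentz gas, and write $\Phi_p(d)$ for the critical mean coverage. Biroli et al. [3] predict that a particle moving among the balls becomes caged above coverage $2.4034\,d$.

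The closest result is by Charbonneau and Michelen [5]. They prove $d/2\le\Phi_p(d)\le5d$ for large $d$, against a numerical estimate of $3.40(5)\,d$. This concerns the existence of an unbounded free component. We join two prescribed points, in polynomial time and without being given the obstacles, at six times their lower bound.

### 2.3 Algorithms for Random Constraints

Locally, our free space resembles the solution set of the negative spherical perceptron, for which [6, 16] give algorithms that find single solutions. From Subag [24] we take the idea of following the edge of a Hessian spectrum, whose deviations are rare enough for a union bound. Budgets of the form $\sum(1-\sigma)^2\le d$ appear in the control problems of Montanari and Zhou [17] and in work of Huang, Sellke and Sun on random perceptrons. From discrepancy theory we take the choice of a covariance by semidefinite programming [1], the freezing of tight constraints [15], and the projection of a Gaussian vector onto a symmetric body [21].

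## 3 Overview

### 3.1 Notations and Symbols

Let $X$ be a Poisson process in $\mathbb R^d$ such that a ball of radius $\sqrt d$ contains $\alpha d$ points on average, where $\alpha>0$ is fixed. $\mathcal C_{\rm obs}$ is the union of the open balls of radius $\sqrt d$ around these *centers*, and $\mathcal C_{\rm free}$ is its complement. The *gap* between a configuration $x$ and a center $z$ is $u_z(x)=(|x-z|^2-d)/2$. Thus $x$ is free exactly when all its gaps are nonnegative. We have

$$u_z(x+y)=u_z(x)+(x-z)\cdot y+|y|^2/2,\tag{1}$$

$$u_z((1-\lambda)x+\lambda x')=(1-\lambda)u_z(x)+\lambda u_z(x')-\lambda(1-\lambda)|x-x'|^2/2,\tag{2}$$

$$\mathbb E\,\#\{z\in X:u_z(x)\le t\}=\alpha d\,(1+2t/d)_+^{d/2}\le\alpha d\,e^t.\tag{3}$$

The start and goal are fixed points at distance $L\ge1$. We condition them to be free, which amounts to deleting the centers that cover them. The *tube* $T_R$ is the set of points within distance $R$ of the segment between them. On that segment we fix at most $L+2$ *base points*, including both ends, with spacing at most 1.

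A *local path query* takes a segment whose first endpoint is known to be free. It either certifies the segment or reports a *collision*, giving the point where the segment first enters an obstacle and the normal there. These determine the center of that obstacle.

We write w.h.p. for probability $1-o(1)$ as $d\to\infty$. Constants never depend on $d$ or $L$. Running time counts real arithmetic operations, square roots and Gaussian samples.

### 3.2 A Planner that Learns from Collisions

**Algorithm 1: learning-based planner**

1. Set $Z\leftarrow\emptyset$.
2. Call repair$(Z)$ for a polygonal path from start to goal that avoids the balls centered in $Z$. If it fails, stop.
3. Query the edges in order. If all are free, return the path.
4. At the first collision, add the reported center to $Z$ and go to step 2.

**Theorem 1.** *Let $\alpha\le3$ and $1\le L\le\exp(d^{1/4})$. With the repair routine of Section 5, Algorithm 1 returns w.h.p. a free path with $O(L)$ edges and length $O(L)$. It makes at most $(Ld)^{1+o(1)}$ collisions and $L\,(Ld)^{1+o(1)}$ queries, and runs in time polynomial in $d$ and $L$.*

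### 3.3 The Number of Stored Instances

A tube of constant radius meets $e^{\Omega(\sqrt d)}$ obstacles. The next theorem shows that very few of them are ever found, however the paths are chosen. Let $\mathcal P(R,K)$ be the class of polygonal paths from start to goal in $T_R$ with at most $K$ edges, each of length at most 1.

**Theorem 2.** *Fix any $\alpha,R>0$. Suppose that repair uses only $Z$ and its own randomness, and that it either fails or returns a path in $\mathcal P(R,K)$ avoiding the balls of $Z$. Then w.h.p. Algorithm 1 stops after at most $Ld\exp\big(O(\sqrt{\ln(KLd)})\big)$ collisions.*

*Proof.* Let $U=C\sqrt{\ln(KLd)}$ for a large constant $C$. Call a center *near* if its gap at some base point is at most $U$, and *far* otherwise. The near and far centers are independent. By (3), the number $N$ of near centers has mean at most $(L+2)\alpha de^U$, so $N\le Lde^{2U}$ w.h.p.

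Run the algorithm in the environment made of the near centers alone. Every collision reveals a new center, so at most $N+1$ paths are proposed. These paths are independent of the far centers.

Suppose the ball of a far center $z$ meets a proposed edge. By (2), $u_z(x)\le1/8$ at an endpoint $x$ of that edge. Let $p$ be a base point with $|p-x|\le R+1$. Since $u_z(p)>U$, (1) gives $(x-z)\cdot(p-x)\ge U/2$.

A halfspace at distance $t$ from the center of a ball of radius $r$ contains at most a fraction $e^{-dt^2/(2r^2)}$ of it. Hence the expected number of meetings between far balls and proposed edges is at most

$$(\mathbb EN+1)\cdot2K\cdot\alpha de^{1/8}\exp\Big(-\frac{U^2}{12(R+1)^2}\Big)=o(1).$$

When there is no such meeting, the run in the full environment is identical. ∎

In particular, let $K$ be polynomial in $Ld$, and let repair return a shortest path in $\mathcal P(R,K)$ that avoids the stored balls. At any fixed density, $(Ld)^{1+o(1)}$ collisions then yield either a shortest free path in this class or a proof that the class contains none. We do not know how to compute this rule efficiently, so we now construct a different one.

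## 4 Path Repair based on Stored Instances

By (1), a step $\delta v$ in a random unit direction adds $\delta^2/2$ to every gap, together with noise of standard deviation about $\delta$. We will show that the noise for center $z$ can be cut to about $\delta\sigma_z$, provided that $\sum_z(1-\sigma_z)^2$ stays below $d$. We spend this budget on the nearest centers.

### 4.1 Neighbor Profiles

Fix a finite $Z\subseteq X$ and a large constant $\Lambda$. For a *level* $h$ and a *profile* $W$ with $W(0)=0$, define

$$\Omega(h,W)=\Big\{x:\ \sum_{z\in Z}\big(s+h-u_z(x)\big)_+\le d\,W(s)\ \text{ for all }0\le s\le\Lambda\Big\}.$$

The case $s=0$ says that every gap to $Z$ is at least $h$. The other cases limit how many gaps are close to $h$. By (2) and the convexity of $(\cdot)_+$,

$$x,x'\in\Omega\big(h+|x-x'|^2/8,\,W\big)\quad\Longrightarrow\quad[x,x']\subseteq\Omega(h,W).\tag{4}$$

All our profiles come from one function. For $s\ge0$, define $\tau=\tau(s)\in[0,1)$ and $V$ by

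$$s=-\ln(1-\tau)-\tau,\qquad V(s)=\frac{\tau^2}{1-\tau}-2s.$$

Then $\tau'=(1-\tau)/\tau$, so both $\tau$ and $\tau^{3/2}$ are increasing and concave. Also $V'=\tau/(1-\tau)$ and $V''=1/(\tau(1-\tau))$, which gives

$$\tau^2V''=V',\qquad\tau^3V''=V+2s,\qquad V''\,ds=\frac{d\tau}{(1-\tau)^2}.\tag{5}$$

Set $V=0$ on negative arguments. For $s\ge0$, $h\le0$ and $0\le\varepsilon\le1$,

$$V'(s)\ge e(e^s-1),\qquad V(s+h)\le e^hV(s),\qquad V((1+\varepsilon)s)\le e^{O(\varepsilon(1+s))}V(s).\tag{6}$$

The first inequality is equivalent to $\tau\ge e^{1-\tau}-e(1-\tau)$, whose right side is convex and equals $\tau$ at 0 and 1. The second follows from $V\le V'$. The third holds because $sV'/V$ tends to $3/2$ at zero and is asymptotic to $s$ at infinity.

We also need the integral

$$F(\theta)=\int_0^\theta\frac{\big(1-(\tau/\theta)^{3/2}\big)^2}{(1-\tau)^2}\,d\tau=\sum_{k\ge1}\frac{9\,\theta^k}{(2k+3)(k+3)}.$$

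The bounds in Table 1 follow by summing twenty terms and bounding the rest by a geometric series of ratio $\theta$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\theta_i$ | .87 | .84 | .80 | .75 | .70 | .65 | .60 | .50 | .40 |
| $F(\theta_i)\le$ | .913 | .831 | .738 | .641 | .560 | .489 | .427 | .322 | .237 |
| $\kappa_i$ | 1.029 | 1.059 | 1.095 | 1.135 | 1.171 | 1.205 | 1.236 | 1.291 | 1.341 |

Table 1: Parameters of the last nine stages. Every column satisfies $\kappa_i(2+F(\theta_i))\le3$.

Put $\kappa_0=1$ and $H=0.995\sum_i\theta_i^3\ln(\kappa_i/\kappa_{i-1})$. The sum equals $0.1000$ to four places, so $H>0.099>\ln3-1$. We can therefore fix $\nu<1$ and $\alpha_1,\alpha_2$ with

$$3<\alpha_1<\alpha_2<\nu e^{1+H}.$$

**Lemma 1.** *For large $\Lambda$, the levels $[-3\Lambda,0]$ can be divided into ten stages. Each stage has a speed $\gamma\in[1/(4\Lambda^2),1/2)$, a control $\sigma:[0,\infty)\to[0,1]$ and profiles $W_h$, with the following properties.*

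- **(S1)** *$W_h$ is convex and increasing, with $W_h(0)=0$. It is nondecreasing in $h$, including where stages meet. Within a stage it is smooth in $(h,s)$ for $s>0$.*
- **(S2)** *$\sigma$ is continuous and nondecreasing, with $\sigma(0)=0$. The function $b=(1-\sigma)^2$ is convex, $b(\Lambda)\le e^{-3\Lambda/2}$, and $W_h'(0)+\int_0^\Lambda b\,W_h''\,ds\le\nu$.*
- **(S3)** *$\frac12\sigma^2W_h''<(\frac12-\gamma)W_h'+\gamma\,\partial_hW_h$ on $(0,\Lambda]$.*
- **(S4)** *$W_h\ge\alpha_2\,e^{\max(h,-H)-1}\,V$ on $[0,\Lambda]$.*

*Proof.* Stage 0 is $[-3\Lambda,-H]$. With $\varepsilon=\Lambda^{-2}$, take

$$W_h(s)=\nu(1+\varepsilon)V\Big(\frac s{1+\varepsilon}\Big),\qquad\sigma(s)=\tau\Big(\frac s{1+\varepsilon}\Big),\qquad\gamma=\frac\varepsilon4.$$

By (5), the integral in (S2) is at most $\nu\int_0^1d\tau=\nu$, and $W_h'(0)=0$. The bound on $b(\Lambda)$ follows from $1-\tau(s)\le e^{-s}$. Also by (5), $\sigma^2W_h''=W_h'/(1+\varepsilon)$, which gives (S3). The last inequality in (6) gives $W_h\ge\nu e^{-O(1/\Lambda)}V$, and hence (S4). Convexity gives $W_h\le\nu V$, which is the first profile of stage 1.

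Stage $i\ge1$ has length $0.995\,\theta_i^3\ln(\kappa_i/\kappa_{i-1})$. Across it, let $\ln\kappa$ grow linearly in $h$ from $\ln\kappa_{i-1}$ to $\ln\kappa_i$, and take

$$W_h(s)=\nu\big(\kappa V(s)+2(\kappa-1)s\big),\qquad\sigma=\min\{1,(\tau/\theta_i)^{3/2}\},\qquad\gamma=0.499.$$

The left side of the budget in (S2) equals $\nu(2(\kappa-1)+\kappa F(\theta_i))$, which is at most $\nu$ by Table 1. Moreover $b(\Lambda)=0$. By (5),

$$\tfrac12\sigma^2W_h''\le\frac{\nu\kappa(V+2s)}{2\theta_i^3}=0.4975\,\partial_hW_h,$$

which gives (S3). Since $\kappa\ge e^{h+H}$, (S4) holds. In every stage $\sigma$ is concave, so $b$ is convex. ∎

We write $\Omega_h=\Omega(h,W_h)$. Our task is to move a path from $\Omega_{-3\Lambda}$ to $\Omega_0$.

*Remark 1.* A profile that does not change with $h$ cannot pass $\alpha=e$. Indeed, put $m=W'$. Then (S3) gives $ds\ge\sigma^2dm/m$. Since $\sigma^2/m+(1-\sigma)^2\ge1/(1+m)$, (S2) forces $W'(s)<e^{s+1}$, whereas about $\alpha de^s$ centers have gap at most $s$. The last nine stages exceed this limit by letting centers accumulate at the lowest gap. That can be sustained only briefly, but each point of the path needs it only once.

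### 4.2 Properties of the Environment

Set $R=\Lambda^2$ and $\nu'=(1+\nu)/2$. For a base point $p$, let $X_p$ be the set of centers within distance $\sqrt d+R+3$ of $p$.

**Lemma 2.** *Let $\alpha\le3$ and $L\le\exp(d^{1/4})$, let $\Lambda$ be large, and let $0<\eta<1$. There are an absolute constant $C_0$ and constants $C_1(\Lambda)$ and $0<c(\Lambda,\eta)<(1-\nu')/2$ such that w.h.p. the following hold.*

**(a)** *For all $x\in T_R$ and $t\le d$, at most $\alpha_1d\,(e^t+C_0\ln R)$ centers have $u_z(x)\le t$.*

**(b)** *For all $x\in T_R$ and unit vectors $y$, $\sum_{z:\,u_z(x)\le\Lambda}\big(1+|(x-z)\cdot y|\big)\le C_1d$.*

**(c)** *For every base point $p$ there is $y$ with $|y|\le1$ and $u_z(p)+(p-z)\cdot y\ge-\Lambda$ for all $z\in X$.*

**(d)** *Let $p$ be any base point. Take any disjoint $J_0,J\subseteq X_p$ with $|J|\le2C_1d$, any $\sigma_z\in[0,1]$ with $|J_0|+\sum_J(1-\sigma_z)^2\le\nu'd$, and any weights $w_z\ge0$ with $\sum_Jw_z=d$. Then some subspace of dimension at least $cd+2$ is orthogonal to $p-z$ for all $z\in J_0$, and its unit vectors $v$ satisfy*

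$$\sum_Jw_z\big((p-z)\cdot v\big)^2\le\sum_Jw_z\big(\sigma_z^2+\eta/2\big).$$

The proof is in Appendices 1–3. All four properties pass to subsets of $X$. They therefore survive the conditioning on the start and goal, and they hold for every $Z$ that Algorithm 1 can produce. For the rest of this section we assume them, and probabilities refer only to the planner's random choices.

After $\Lambda$, we choose small constants $\zeta,\omega,\eta,\delta$ in this order, each in terms of the earlier ones. The dimension $d$ is taken large last.

### 4.3 Moving One Configuration

For a configuration $x$ and a level $h\le0$, write $t_z=u_z(x)-h$ for $z\in Z$. A positive semidefinite matrix $\Sigma$ of trace 1 is *spread at $x$* if $\Sigma\preceq I/(cd)$ and $\Sigma(x-z)=0$ whenever $t_z\le\zeta$. It is *admissible at $x$* if in addition

$$(x-z)^T\Sigma\,(x-z)\le\sigma(t_z)^2+\eta\qquad\text{whenever }t_z\le\Lambda.$$

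Both conditions are convex in $\Sigma$.

**Lemma 3.** *If $x,x'\in\Omega_h\cap T_R$ and $|x-x'|\le\delta^2$, then some $\Sigma$ is admissible at both points.*

*Proof.* The function $g=(b-b(\Lambda))_+$ is convex and nonincreasing on $[0,\infty)$, and vanishes from $\Lambda$ on. It is therefore a positive mixture of the functions $t\mapsto(s-t)_+$ with $0<s\le\Lambda$. Integrating the definition of $\Omega_h$ against this mixture gives

$$\sum_zg(t_z)\le d\Big(g(0)W_h'(0)+\int_0^\Lambda g\,W_h''\Big)\le\nu d.$$

Let $\bar t_z=\min(u_z(x),u_z(x'))-h$ and $S=\{z\in Z:\bar t_z\le\Lambda\}$. By (a) and (S2), $|S|\,b(\Lambda)=O(e^{-\Lambda/2})d$ with an absolute constant. By (1) and (b), $|S|\le2C_1d$ and $\sum_S|t_z-\bar t_z|\le C_1\delta^2d$. Since $b$ is uniformly continuous, taking $\Lambda$ large and $\delta$ small gives $\sum_Sb(\bar t_z)\le\frac12(\nu+\nu')d$.

Put $J_0=\{z:\bar t_z\le\zeta\}$, $J=S\setminus J_0$ and $\sigma_z=\sigma(\bar t_z)$. For small $\zeta$,

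$$|J_0|+\sum_J(1-\sigma_z)^2\le\frac1{b(\zeta)}\sum_Sb(\bar t_z)\le\nu'd.$$

Choose a base point $p$ within $R+1$ of $x$, so that $S\subseteq X_p$. Consider the matrices of trace 1 with $0\preceq\Sigma\preceq I/(cd)$ that annihilate $x-p$, $x'-p$ and all $p-z$ with $z\in J_0$. They form a nonempty compact convex set.

For any weights $w$, intersect the subspace from (d) with the orthogonal complement of $x-p$ and $x'-p$. Its projector, divided by its dimension, lies in this set and satisfies

$$\sum_Jw_z\big[(p-z)^T\Sigma(p-z)-\sigma_z^2-\eta/2\big]\le0.$$

By the minimax theorem, a single $\Sigma$ makes every bracket nonpositive. It satisfies $\Sigma(p-z)=\Sigma(x-z)=\Sigma(x'-z)$, so it is admissible at both points. ∎

A Gaussian step changes a few gaps by too much. A small correction removes these exceptions.

**Lemma 4.** *Let $x\in T_{R-1}$ have all $t_z\ge0$, let $\Sigma$ be spread at $x$, and let $v\sim\mathcal N(0,\Sigma)$. With probability $1-e^{-\Omega(d)}$ there is a vector $v'$ such that:*

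1. *$|v'-v|\le\delta^2$ and $\big||v'|^2-1\big|\le4\delta^2$;*
2. *$(x-z)\cdot v'=0$ if $t_z\le\zeta$, and $\delta|(x-z)\cdot v'|\le\omega t_z$ for all $z\in Z$;*
3. *moving from $x$ to $x+\delta v'$ adds at most $2\delta^2$ to the squared distance from the start–goal segment.*

*Proof.* Write $v=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Let $A$ be the set of $\xi$ for which $v$ itself satisfies item 2 for the centers with $u_z(x)\le d$.

The constraints with $t_z\le\zeta$ always hold. Each other constraint is a symmetric slab. It fails with probability at most $2\exp(-c\omega^2t_z^2/(6\delta^2))$, because $|x-z|^2\le3d$. By (a), these probabilities sum to at most $\delta^6d/2$ for small $\delta$, and each is at most $1/2$.

Šidák's inequality [22] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\mathbb P[A]\ge e^{-\delta^6d}$. Gaussian concentration [13] gives $\mathbb P[A]\,\mathbb P[\operatorname{dist}(\xi,A)>r]\le e^{-r^2/4}$. Take $r=\delta^2\sqrt{cd}/2$. With probability $1-e^{-\Omega(d)}$, some vector within $\delta^2/2$ of $v$ satisfies these constraints. Let $v'$ be any such vector within $\delta^2$ of $v$.

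Let $y$ be the displacement of $x$ from its nearest point on the segment. Since $\Sigma\preceq I/(cd)$, concentration also gives $\big||v|^2-1\big|\le\delta^2$ and $|y\cdot v|\le\delta^2$ with probability $1-e^{-\Omega(d)}$. Items 1 and 3 follow. Finally, a center with $u_z(x)>d$ has $\delta|(x-z)\cdot v'|\le2\delta\sqrt{3u_z(x)}\le\omega t_z$. ∎

We call $x+\delta v'$ the *step from $x$ along $v$*.

**Lemma 5.** *Let $h$ and $h'=h+\gamma\delta^2$ lie in one stage. Let $x\in\Omega_h\cap T_{R-1}$, and let $\Sigma$ be admissible at $x$. With probability $1-e^{-\Omega(d)}$, the step from $x$ along $v\sim\mathcal N(0,\Sigma)$ lies in $\Omega(h'+2\delta^4,W_{h'})$.*

*Proof.* Put $t_z'=u_z(x+\delta v')-h'-2\delta^4$ and $\beta=\frac12-\gamma-4\delta^2>0$. By (1) and Lemma 4,

$$t_z'\ \ge\ t_z+\delta(x-z)\cdot v'+\beta\delta^2\ \ge\ (1-\omega)t_z\ \ge\ 0.\tag{7}$$

We must prove $\sum_z(s-t_z')_+\le d\,W_{h'}(s)$ for $0\le s\le\Lambda$. We take $\omega\le1/\Lambda$ and treat three ranges.

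*Case $s\le\zeta/2$.* By (7), only centers with $t_z\le\zeta$ contribute, and these have $t_z'\ge t_z$. The sum is at most $dW_h(s)\le dW_{h'}(s)$.

*Case $s\ge\Lambda-1$.* The sum equals $\int_0^s\#\{z:t_z'\le r\}\,dr$. By (a), it is at most

$$\alpha_1d\big(e^{s+h'+2\delta^4}+\Lambda C_0\ln R\big).$$

By (S4) and (6), $W_{h'}(s)\ge\alpha_2e^{\max(h',-H)}(e^s-1-s)$. Since $\alpha_2>\alpha_1$ and $R=\Lambda^2$, the claim holds for large $\Lambda$ and small $\delta$.

*Case $\zeta/2\le s\le\Lambda-1$.* Only the centers in $S=\{z:t_z\le s/(1-\omega)\}$ contribute, and they have $t_z\le\Lambda$. By (7), the sum is at most $Y(v')$, where

$$Y(y)=\sum_{z\in S}\big(s-\beta\delta^2-t_z-\delta(x-z)\cdot y\big)_+.$$

By (b), $Y$ is $C_1\delta d$-Lipschitz. Thus $Y(v')\le Y(v)+C_1\delta^3d$. Gaussian concentration gives $Y(v)\le\mathbb EY(v)+\delta^3d$ with probability $1-e^{-\Omega(d)}$.

For $z\in S$, the variance of $(x-z)\cdot v$ is at most $\bar\sigma^2=\sigma(s/(1-\omega))^2+\eta$. Raising a Gaussian variance raises the mean of a convex function. So, with $N$ standard normal,

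$$\mathbb EY(v)\le\mathbb E\sum_{z\in S}(r-t_z)_+,\qquad r=s-\beta\delta^2+\delta\bar\sigma N.$$

The event $|N|>\delta^{-1/2}$ contributes $O(\delta^3)d$, because $|S|\le C_1d$. Outside it, $r\in[\zeta/4,\Lambda]$ and the sum is at most $dW_h(r)$. Taylor's formula gives

$$\mathbb EY(v)/d\le W_h(s)+\delta^2\Big(\tfrac12\bar\sigma^2W_h''(s)-(\tfrac12-\gamma)W_h'(s)\Big)+O(\delta^3).$$

By (S3) and compactness, for small $\omega$ and $\eta$ the bracket is at most $\gamma\,\partial_hW_h(s)-c'$, where $c'>0$ does not depend on $h$, $s$ or $\delta$. Hence

$$\sum_z(s-t_z')_+\le d\big(W_{h'}(s)-c'\delta^2+O(\delta^3)\big).$$

Apply this on a grid of spacing at most $\delta^3$. The left side is monotone in $s$ and $W_{h'}$ is Lipschitz, so the claim follows on the whole range. ∎

### 4.4 Moving a Path

Neighboring points of a path step in unrelated directions. We keep the path connected by rotating one direction into the next. One *round* acts on a polygonal path in $\Omega_h\cap T_{R-1}$ as follows.

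1. Subdivide the path into edges of length at most $\delta^2$, and add an edge of length zero at each end.
2. For each edge, use Lemma 3 to choose a covariance admissible at both its ends. Draw an independent Gaussian vector with that covariance.
3. At a vertex $x$ whose two edges carry $v_1$ and $v_2$, list the steps from $x$ along $v_1\cos\varphi+v_2\sin\varphi$. Here $\varphi$ runs from 0 to $\pi/2$ in $O(1/\delta)$ increments of size at most $\delta$.
4. Join all the listed points in order.

**Lemma 6.** *Let $h$ and $h+\gamma\delta^2$ lie in one stage, and suppose the path has $K$ edges of bounded length. With probability $1-Ke^{-\Omega(d)}$, a round produces a path in $\Omega_{h+\gamma\delta^2}$ with $O(K)$ edges, each of length at most $4\delta^2$. Its ends are the steps from the old ends along the vectors of the two zero-length edges.*

*Proof.* The vector $v_1\cos\varphi+v_2\sin\varphi$ is Gaussian with covariance $\Sigma_1\cos^2\varphi+\Sigma_2\sin^2\varphi$. This covariance is admissible at $x$ by convexity. So Lemmas 4 and 5 apply to all $O(K)$ listed points.

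Before the corrections of Lemma 4, consecutive points at one vertex are within $\delta^2(|v_1|+|v_2|)\le3\delta^2$. The two points at the ends of an edge use the same vector, so they are within $\delta^2$. The corrections add at most $2\delta^3$. Each new edge thus has length at most $4\delta^2$, and (4) places it in $\Omega_{h+\gamma\delta^2}$. ∎

In each stage, choose $\delta$ so that $\gamma\delta^2$ divides the length of the stage. A constant number of rounds then leads from level $-3\Lambda$ to level 0. If the first path lies in $T_1$, Lemma 4 bounds the squared distance of every later path from the segment by

$$1+2\sum_{\text{stages}}\frac{\text{length}}{\gamma}\le24\Lambda^3+2<(R-1)^2.$$

All the paths therefore stay in $T_{R-1}$, as the lemmas require.

## 5 The Complete Planner

It remains to attach the start and goal. Call $a$ an *anchor* if $a\in\Omega(\varepsilon_0,(\alpha_2/e)V)$, where $\varepsilon_0>0$ is the constant of the next lemma. By (6) and (S4), an anchor satisfies

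$$a\in\Omega(h+\varepsilon_0,W_h)\qquad\text{for all }h\in[-3\Lambda,0].\tag{8}$$

**Lemma 7.** *Under the hypotheses of Theorem 1, there is a constant $\varepsilon_0>0$ such that w.h.p. $X$ has the following property. For every finite $Z\subseteq X$, one random step from the start reaches an anchor with probability $1-e^{-\Omega(d)}$, along a segment that avoids the balls of $Z$. The same holds for the goal.*

*Proof.* Let $q$ be the start, and let $N(t)$ count the centers with $u_z(q)\le t$. Because $q$ is conditioned to be free, $\mathbb EN(t)\le3d(e^t-1)\le(3/e)dV'(t)$ by (6). We claim that w.h.p.

$$N(t)\le(\alpha_1/e)\,d\,V'(t)\qquad(0\le t\le2\Lambda).\tag{9}$$

For fixed $t_0>0$, Chebyshev's inequality on a finite grid proves this on $[t_0,2\Lambda]$. For small $t$ we have $V'(t)\ge\sqrt t$, and Markov's inequality gives $\mathbb P[N(2t)>d\sqrt t]=O(\sqrt t)$. Summing over $t=2^{-j}t_0$ bounds the failure probability below $t_0$ by $O(\sqrt{t_0})$. Since $t_0$ is arbitrary, (9) follows.

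For small $\zeta$, (9) gives $N(\zeta)\le d/2$. The normalized projector onto the orthogonal complement of $\{q-z:z\in Z,\ u_z(q)\le\zeta\}$ is then spread at $q$ for level 0. Apply Lemma 4 with a fixed small step size $\delta_1$, and put $a=q+\delta_1v'$ and $\varepsilon_0=\delta_1^2/4$.

By (1), every gap to $Z$ along $[q,a]$ is at least $(1-\omega)u_z(q)\ge0$, and $u_z(a)\ge(1-\omega)u_z(q)+\varepsilon_0$. For small $\omega$ and $s\le\Lambda$, (9) and (6) now give

$$\sum_{z\in Z}\big(s+\varepsilon_0-u_z(a)\big)_+\le\frac{\alpha_1}e\,d\,V\Big(\frac s{1-\omega}\Big)\le\frac{\alpha_2}e\,d\,V(s).\qquad∎$$

The routine repair$(Z)$ uses rounds with $\delta^2\le\varepsilon_0$ and works as follows.

1. Compute anchors for the start and the goal.
2. For each base point $p$, find $y_p$ with $|y_p|\le1$ and $u_z(p)+(p-z)\cdot y_p\ge-\Lambda-1$ for all $z\in Z$. Join the anchors through the points $p+y_p$.
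3. Apply the rounds of Section 4.4. After each round, join each end of the path back to its anchor by a segment.
4. Add the segments from the anchors to the start and the goal.

The routine fails if a required point or matrix does not exist, or if the result leaves $T_R$ or meets a ball of $Z$.

*Proof of Theorem 1.* Assume the events of Lemmas 2 and 7. Step 2 is feasible by Lemma 2(c). Its edges have length at most 3, so by (1) and (2) all gaps along them are at least $-\Lambda-3\ge-2\Lambda$. The first path therefore lies in $\Omega_{-3\Lambda}\cap T_1$.

Lemma 6 raises the level in each round. Consider the segment added from an anchor $a$ to the new end $a+\delta v'\in\Omega_{h'}$. At parameter $\lambda$, the loss in (2) is at most $(1-\lambda)\delta^2\le(1-\lambda)\varepsilon_0$. By (8) and convexity, this segment also lies in $\Omega_{h'}$.

The last path lies in $\Omega_0$, so it avoids the balls of $Z$. There are constantly many rounds, so the output belongs to $\mathcal P(R,K)$ with $K=O(L)$. Given the past, a call fails with probability at most $Le^{-\Omega(d)}$.

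By Theorem 2 there are w.h.p. at most $(Ld)^{1+o(1)}$ calls. Since $L\le\exp(d^{1/4})$, w.h.p. none of them fails, and the algorithm stops with a certified path. Each call is followed by $O(L)$ queries.

A call solves $O(L)$ convex feasibility problems of size polynomial in $d$ and $|Z|$, for the points $y_p$, the covariances and the corrections. We proved each feasible with slack: $1$, $\eta/2$ and $\delta^2/2$, respectively. Each feasible set is bounded and contains a ball of inverse polynomial radius within its linear equality constraints. The ellipsoid method [7] therefore solves it in polynomial time. ∎

## 6 Lower Bounds and Percolation

We first show that the number of collisions in Theorem 1 is optimal up to a factor $(Ld)^{o(1)}$, and that discarding the contact information at a fixed resolution costs an exponential factor. A planner *validates* a path if its queries have shown every point of the path to be free.

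**Theorem 3.** *Fix $\alpha>0$.*

**(a)** *Let $L\ge10$. For any planner using local path queries, the probability of validating a path from start to goal after colliding with at most $\alpha Ld/10$ distinct obstacles is at most $e^{-\alpha Ld/20}$.*

**(b)** *Fix $\ell>0$. Suppose a planner uses only yes/no answers, and every configuration or local path it tests contains a point at distance at least $\ell$ from both the start and the goal. Then w.h.p. its first $e^{\Omega(d)}$ tests all fail.*

*Proof.* (a) Let $D$ be the union of the balls of radius $\sqrt d$ around the points known to be free. Given the answers so far, the undiscovered centers form a Poisson process outside $D$. Let $M$ be the intensity mass added to $D$ since the beginning, and $N$ the number of centers found.

A query enlarges $D$ continuously until it meets a new center, enters a known obstacle, or ends. So the increment of $M$ is $\min(E,m)$, where $E$ is a unit exponential and $m$ is determined in advance. A new center is found exactly when $E<m$. Since

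$$\int_0^m\tfrac12e^{t/2}e^{-t}\,dt+e^{m/2}e^{-m}=1,$$

the process $2^{-N}e^{M/2}$ is a nonnegative martingale that starts at 1.

Suppose a path has been validated. Every hyperplane that crosses the start–goal segment orthogonally meets this path, so it meets $D$ in at least a $(d-1)$-ball of radius $\sqrt d$. The volume of such a ball is at least $1/\sqrt{2\pi}$ times that of the $d$-ball. Adding the two outer half-balls and subtracting the two initial balls gives

$$M\ge\alpha d\big(L/\sqrt{2\pi}-1\big)\ge\alpha Ld/4.$$

If also $N\le\alpha Ld/10$, the martingale exceeds $e^{\alpha Ld/20}$. The maximal inequality proves (a).

(b) Fix $x$ at distance at least $\ell$ from both endpoints. Consider the points $z$ with $-\ell^2/4\le u_z(x)<0$ for which the projections of $x-z$ on the directions from $x$ to the two endpoints have size at most $\ell/4$. They fill a fraction of the ball around $x$ that is bounded below in terms of $\ell$. By (1), their gaps at both endpoints are nonnegative, so the conditioning does not remove them. Hence $x$ is free with probability $e^{-\Omega(d)}$.

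The sequence of tests that the planner makes when every answer is a failure is independent of $X$. A union bound over this sequence proves (b). ∎

Part (b) covers PRM and lazy PRM with samples outside the two balls of radius $\ell$, and RRT with a fixed extension length. It does not cover planners whose resolution shrinks with $d$.

Our last result concerns the unconditioned process. Recall that $\Phi_p(d)$ is the supremum of the mean coverages at which $\mathcal C_{\rm free}$ has an unbounded component.

**Theorem 4.** *$\Phi_p(d)\ge3d$ for all sufficiently large $d$.*

*Proof.* Let $\alpha=3$, and place a square lattice of spacing $L=10\sqrt d$ in a coordinate plane. At each lattice vertex $p$, start from $p+y_p$, where $y_p$ is the least-norm solution in Lemma 2(c). Move this point through all the levels, with one admissible step per round. Make these choices by a fixed rule that uses independent randomness and only the centers within $2\sqrt d$ of $p$. This is possible because admissibility and the correction in Lemma 4 involve only centers of gap at most $d$.

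For each lattice edge, let $Z$ be the set of centers within $2\sqrt d$ of it. Join the points $p+y_p$ over its base points, and apply the rounds of Section 4.4. On the two zero-length edges, use the Gaussian vectors and corrections of the two lattice vertices.

Call the lattice edge open if this yields a free path in its tube between the final points of its two vertices. By Lemmas 2 and 6, this has probability $1-o(1)$. Sets of lattice edges that share no vertex depend on disjoint parts of $X$ and on independent random choices.

By Liggett, Schonmann and Stacey [14], a 1-dependent bond percolation on $\mathbb Z^2$ has an infinite cluster once every edge is open with probability above an absolute constant less than 1. The paths of that cluster form an unbounded connected subset of $\mathcal C_{\rm free}$. ∎

Together with [5], this gives $3d\le\Phi_p(d)\le5d$ for large $d$.

## 7 Conclusion and Future Work

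Among Poisson balls, learning from contact points and normals makes planning polynomial in the dimension up to mean coverage $3d$, with a nearly optimal number of stored instances. This range includes densities at which a moving particle is predicted to be caged [3].

Several questions remain. The schedule in Table 1 is not optimized, and we do not know whether the best schedule reaches the percolation threshold. If it does not, Theorem 2 suggests a range in which planning needs few queries but much computation. It would also be useful to find the query complexity with yes/no answers at arbitrary resolution, and to treat the obstacles of articulated robots, which depend on only some of the coordinates.

## Appendix

In all three proofs, $X$ is the unconditioned process. By adding centers, we may assume $\alpha=3$.

### 1 Proof of Lemma 2(a) and (b)

Fix $\vartheta\in(0,1/2)$ with $3e^{3\vartheta}/(1-\vartheta)\le\alpha_1$. By (1) and Chebyshev's inequality, there is an absolute $r\in(0,1)$ with the following property. If $u_z(x)\le d$ and $x'$ is uniform in $B(x,r)$, then $u_z(x')\le u_z(x)+\vartheta$ with probability at least $1-\vartheta/2$.

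Put $B_0=C_0\ln R$. Call a point $x'$ *bad* if one of the following holds.

- For some multiple $t$ of $\vartheta$ with $e^t\ge B_0$, more than $3de^{t+\vartheta}$ centers have $u_z(x')\le t$.
- For some unit $y$, $\sum_{z:\,u_z(x')\le\Lambda+1}(1+|(x'-z)\cdot y|)>C_1d/4$.

For fixed $x'$, Poisson tail bounds and (3) show that the first event has probability at most $e^{-c_0B_0d}$, with $c_0>0$ absolute. For fixed $y$, the logarithm of the exponential moment of the sum in the second event is $O(d)$, by Campbell's formula. A union bound over a $1/2$-net of $5^d$ unit vectors gives the same probability bound for the second event, once $C_1$ is large.

The tube $T_{R+1}$ is covered by $L+2$ balls of radius $R+2$. The expected volume of its bad points, divided by the volume of a ball of radius $r$, is therefore at most

$$2(L+2)\big((R+2)/r\big)^de^{-c_0B_0d}.$$

This is $o(1)$ for a large absolute $C_0$. So w.h.p., simultaneously for all $x\in T_R$, the bad points fill at most a fraction $\vartheta/2$ of $B(x,r)$.

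Fix $x\in T_R$ and $t\le d$. Let $t'$ be the least multiple of $\vartheta$ with $t'\ge t+\vartheta$ and $e^{t'}\ge B_0$. For each center with $u_z(x)\le t$, a uniform $x'\in B(x,r)$ is not bad and has $u_z(x')\le t'$ with probability at least $1-\vartheta$. Averaging over $x'$ gives

$$(1-\vartheta)\,\#\{z:u_z(x)\le t\}\le3de^{t'+\vartheta}\le3de^{3\vartheta}(e^t+B_0).$$

This proves (a). The same averaging proves (b), because $1+|(x-z)\cdot y|\le2(1+|(x'-z)\cdot y|)$. ∎

### 2 Proof of Lemma 2(c)

Fix a base point $p$. The constraints of centers outside $X_p$ hold for all $|y|\le1$. With probability $1-e^{-\Omega(d)}$, we have $|X_p|\le e^{O(\sqrt d)}$ and no center lies within $0.6\sqrt d$ of $p$.

Given the distances $|p-z|$, the directions are independent and uniform. We may therefore write

$$p-z=\rho_z\,\xi_z,\qquad\rho_z=|p-z|/|\xi_z|,\tag{10}$$

with independent standard Gaussian vectors $\xi_z$. With probability $1-e^{-\Omega(d)}$, all $z\in X_p$ have $1/4\le\rho_z^2\le1+\eta/8$.

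Put $f_z=\min\{(u_z(p)+\Lambda)/2,\ 2(u_z(p)+\Lambda)\}$, which depends only on the distances. It suffices to find $|y|\le1$ with $Gy+f\ge0$, where $G$ has rows $\xi_z$. If there is no such $y$, separation gives

$$\min_{\lambda\ge0,\,|\lambda|=1}\ \max_{|y|\le1}\ \lambda\cdot(Gy+f)<0.$$

By Gordon's min-max theorem, in the form of [25], the probability of this event is at most twice the probability that

$$\min_{\lambda\ge0,\,|\lambda|=1}\ \max_{|y|\le1}\ \big(g\cdot y+|y|\,g'\cdot\lambda+f\cdot\lambda\big)\le0,$$

where $g$ and $g'$ are independent standard Gaussian vectors. Taking $y=g/|g|$ shows that the left side is at least $|g|-|(g'+f)_-|$.

The nonzero numbers $(g'_z+f_z)_-$ form a Poisson process. By (3), the expected number of them above $t\ge0$ is at most

$$3de^{-\Lambda}\,\mathbb E\big[e^{-2(t+g_z')}+e^{-(t+g_z')/2}\big]\le27\,d\,e^{-\Lambda}e^{-t/2}.$$

For large $\Lambda$, the sum of their squares thus has mean at most $d/8$ and variance $O(d)$. With probability $1-e^{-\Omega(d^{1/3})}$, none exceeds $d^{1/3}$. Bernstein's inequality for the truncated sum then gives $|(g'+f)_-|^2\le d/4<|g|^2$ with probability $1-e^{-\Omega(d^{1/3})}$.

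Since $L\le\exp(d^{1/4})$, a union bound over the base points completes the proof. ∎

### 3 Proof of Lemma 2(d)

Use the representation (10). Move every center with $w_z>2/(1-\nu')$ from $J$ to $J_0$. This moves at most $(1-\nu')d/2$ centers. With $n=d-|J_0|$, we still have

$$n\ge(1-\nu')d/2,\qquad\sum_J(1-\sigma_z)^2\le n.$$

Round the remaining $w_z$ and $\sigma_z$ up to a fixed finite grid, keeping $\sigma_z\le1$, so that $\sum_Jw_z\sigma_z^2$ grows by at most $\eta d/8$. There are now only $e^{O(d^{3/2})}$ choices of $(J_0,J,w,\sigma)$. Fix one.

Condition on $\xi_z$ for $z\in J_0$. The projections $\tilde\xi_z$ of the other vectors onto their orthogonal complement are independent standard Gaussians in $\mathbb R^n$. Put

$$A=\frac1n\sum_Jw_z\tilde\xi_z\tilde\xi_z^T,\qquad\mu=\frac1n\sum_Jw_z\sigma_z^2.$$

Let $\psi$ equal 1 up to $\mu+\eta/16$, equal 0 from $\mu+\eta/8$ on, and be linear in between. Put $Q=\frac1n\operatorname{tr}\psi(A)$. We claim that $\mathbb EQ\ge2c'$ for some constant $c'>0$, uniformly over the choices, when $d$ is large.

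Otherwise, take a sequence with $\mathbb EQ\to0$. Pass to a subsequence on which $\frac1n\sum_J\delta_{(w_z,\sigma_z)}$ converges to a finite measure $\pi$. By the Marchenko–Pastur theorem for general weights [23], the spectral distribution of $A$ converges to a law whose Stieltjes transform $m=m(\lambda)$ satisfies

$$\lambda=-\frac1m+\int\frac w{1+wm}\,d\pi.$$

By continuity this also holds for real $\lambda$ below the support, where $m>0$. For $m>0$ and every $\sigma$,

$$\frac w{1+wm}\le w\sigma^2+\frac{(1-\sigma)^2}m,$$

because the left side is the minimum of the right side over $\sigma$. Since $\int(1-\sigma)^2d\pi\le1$, every $\lambda$ below the support satisfies $\lambda\le\int w\sigma^2d\pi=\lim\mu$. So the support begins at or below $\lim\mu$. This contradicts $\mathbb EQ\to0$ and proves the claim.

The function $s\mapsto\psi(s^2)$ is Lipschitz and the weights are bounded. By the Hoffman–Wielandt inequality for singular values, $Q$ is an $O(1/n)$-Lipschitz function of the Gaussian entries, as in [8]. Hence $Q\ge c'$ with probability $1-e^{-\Omega(d^2)}$. This survives the union bound over all choices and all base points.

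Thus at least $c'n$ eigenvalues of $A$ are at most $\mu+\eta/8$. Unit vectors $v$ in their span are orthogonal to $p-z$ for $z\in J_0$. In terms of the original weights, they satisfy

$$\sum w_z\big((p-z)\cdot v\big)^2\le\Big(1+\frac\eta8\Big)\Big(\sum w_z\sigma_z^2+\frac{\eta d}4\Big)\le\sum w_z\sigma_z^2+\frac{\eta d}2.$$

Taking $c$ small enough proves (d). ∎
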